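\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{The Lifetime of a Calibration Reserve in Adaptive OOD Detection:\\
Self-Poisoning, Certified Dithering, and a Tight Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive out-of-distribution (OOD) detector retrains its score on its own past decisions and certifies each new decision against one frozen reserve of $m$ clean points. We determine how many decisions the reserve can support. For conformal calibration on an outlier-free stream, the answer is of order $m\log m$. Every retraining rule with tie-free scores is safe for $(\frac18-o(1))\,m\log m$ decisions, while a simple memory bank that never reads the reserve drives the false-positive rate to one within $(4+o(1))\,m\log m$. Drawing the nominal level at random extends the lifetime to order $m^{3/2}$, even if every draw is published and the outliers are adversarial. Finally we find the optimum over all calibration methods. At fixed accuracy, with public coins and $b$ secret random bits, the lifetime is
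\[
\Theta\Bigl(m\sqrt{\min\{m^2,\ m\log m+b\}}\Bigr).
\]
The same law holds for general adaptive statistical queries. Without secret randomness the number of answerable queries is $\Theta(m^{3/2}\sqrt{\log m})$, and the known quadratic bound requires quadratically many secret bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

A detector that learns from its own alarms can amplify its own mistakes. \citet{bala2026} calls this self-poisoning and prevents it by computing all admission evidence with a frozen score against a frozen reserve of in-distribution (ID) points. The resulting detector ranks inputs exactly as its frozen baseline does. To gain anything from adaptation, one has to let the score change and rely on the reserve alone to control the false-positive rate (FPR).

That paper records as folklore that this is safe: a conformal test with a predictable score keeps its level at all times, whatever the adaptation rule. But past decisions are functions of the reserve. A score trained on them depends on the reserve, and the reserve scores are no longer exchangeable with the score of a new ID point. Nor can a label-free deployment replace the reserve, since it has no further points that are both known to be clean and unseen by the learner. So the reserve wears out. We ask how fast, and what calibration method makes it last longest.

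\paragraph{The conformal certificate poisons itself.}
Suppose the learner has found a region that contains no reserve point. It can arrange its score so that each stream point falling in that region reveals whether another small cell is empty too. A larger empty region is hit more often, so it grows exponentially. After about $4m\log m$ decisions almost every ID point is flagged, although no outlier has ever arrived. No learner is faster by more than a constant factor (Theorem~\ref{thm:conformal}).

\paragraph{A public coin removes the reinforcement.}
The attack needs to know the nominal level in advance. If the level is drawn from a short interval after each point arrives, the reserve lasts for order $m^{3/2}$ decisions (Theorem~\ref{thm:dither}). The draws may be published. Every decision is then a deterministic function of the reserve and the public log, so there is no hidden noise on which to base a differential privacy argument. We use instead a self-bounding inequality for the information that decisions reveal (Lemma~\ref{lem:info}).

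\paragraph{The optimal lifetime is $m$ times the square root of the secret entropy.}
Secret random bits extend the lifetime further, and we determine by how much (Theorem~\ref{thm:main}). The reserve itself is worth order $m\log m$ secret bits, and a total of $B\le m^2$ such bits supports order $m\sqrt B$ decisions. The impossibility half applies to every calibration method and uses an outlier-free stream.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.4em,itemsep=1pt,topsep=2pt]
\item \textbf{A theory of self-poisoning for conformal calibration} (Section~\ref{sec:theory}): an information inequality for rounded answers, and matching bounds of order $m\log m$.
\item \textbf{Certified dithered calibration} (Section~\ref{sec:dither}): finite-sample guarantees, simultaneous over all decisions, under arbitrary retraining and contamination.
\item \textbf{A matching impossibility theorem} (Section~\ref{sec:imposs}): the optimal lifetime, up to constant factors, for every amount of secret randomness. This also settles the corresponding question for adaptive statistical queries (Corollary~\ref{cor:sq}).
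\end{enumerate}

\paragraph{What we do not claim.}
Our attacks are worst-case constructions. We do not claim that any published memory bank behaves like them. Guarantees for a frozen score, including the admission bound of \citet{bala2026}, are unaffected. Our rates are tight in $m$ and $b$ at fixed accuracy, and we do not claim tight dependence on the accuracy.

\section{Related work}\label{sec:related}

\paragraph{Adaptive detection and conformal calibration.}
Conformal outlier tests with a fixed score are studied by \citet{bates2023}. \citet{marandon2024} learn the score from the test batch and keep validity by treating calibration and test points symmetrically. Sequential feedback breaks that symmetry. Adaptive conformal inference \citep{gibbs2021} allows arbitrary updates but needs labels. \citet{yang2026} show that a score fitted to reused calibration cases can lose one rank per case. Our learner sees no calibration case, only the flags on later points.

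\paragraph{Adaptive data analysis.}
With secret noise, $m$ samples answer about $m^2$ adaptively chosen statistical queries at constant accuracy \citep{dwork2015,bassily2016}. Secret subsampling does the same \citep{blanc2023}. Fingerprinting attacks show that this is optimal in high dimension \citep{hardt2014,steinke2015}. At the other extreme, \citet{cohen2026} show in a random-oracle model that fully deterministic mechanisms fail after $\widetilde O(m)$ queries. When coins are available but public, description-length arguments give about $m$ queries, and we know of no earlier result between that and $m^2$. Table~\ref{tab:laws} shows where our results fall.

\begin{table}[t]
\centering\small
\caption{Lifetime of a reserve of size $m$ at fixed accuracy, under arbitrary retraining.}
\label{tab:laws}
\begin{tabular}{lllll}
\toprule
calibration & stream & secret bits & lifetime & source\\
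\midrule
conformal & clean, no ties & $0$ & $\Theta(m\log m)$ & Thm~\ref{thm:conformal}\\
public dithering & any & $0$ & $\Omega(m^{3/2})$ & Thm~\ref{thm:dither}\\
optimal & any & $0$ & $\Theta(m^{3/2}\sqrt{\log m})$ & Thm~\ref{thm:main}\\
optimal & any & $m\log m\le b\le m^2$ & $\Theta(m\sqrt b)$ & Thm~\ref{thm:main}\\
optimal & any & unlimited & $\widetilde\Theta(m^2)$ & prior work on queries\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques we borrow.}
Controlling adaptive bias by mutual information is due to \citet{russo2016}, and the single-sample form to \citet{bu2020}. The passage from sample accuracy to population accuracy through the posterior follows \citet{jung2020}. Randomly shifted rounding is a basic tool of replicable learning \citep{impagliazzo2022}. \citet{canonne2025} and \citet{ghentiyala2025} use rounding to save random bits in differential privacy, and skipping noise that cannot change the output is an idea of the latter. Extracting bits from the order of a sample goes back to \citet{elias1972}. Our impossibility proof builds on the encrypted fingerprinting queries of \citet{steinke2015}, and shares with \citet{cohen2026} the idea of exhausting a mechanism's finite entropy. The new ingredients are Lemma~\ref{lem:info}, the self-reinforcing attack, and a centred fingerprinting tally whose variance is bounded by that entropy.

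\section{Setting and the lifetime of a reserve}\label{sec:setting}

\paragraph{Protocol.}
The feature space $\X$ is an infinite standard Borel space and $P$ is the ID law. Logarithms are natural, $Pq=\int q\,dP$, and $\pi=3.14\ldots$ throughout. A \emph{calibrator} holds a reserve $Z=(Z_1,\dots,Z_m)\sim P^m$ and an independent uniform seed of $b$ bits. It does not know $P$. It interacts with a \emph{learner}, and round $t$ runs as follows.
\begin{enumerate}[leftmargin=1.6em,itemsep=0pt,topsep=2pt]
\item The learner chooses a score $s_t:\X\to\mathbb R$, with large values meaning OOD.
\item A point $X_t$ arrives. At the learner's choice, it is a fresh draw from $P$ or an arbitrary outlier.
\item A fresh public coin $W_t\sim\mathrm{Unif}[0,1]$ is drawn.
\item The calibrator outputs a flag $A_t\in\{0,1\}$, a function of $Z$, the seed, and $(s_r,X_r,W_r)_{r\le t}$.
\end{enumerate}
The learner stands for the retraining rule and any adversary together. It may be randomized, it may know $P$ and the calibrator's code, and it sees the whole past except the reserve and the seed. All maps are measurable. The stream is \emph{clean} if every $X_t$ is a fresh draw from $P$.

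\paragraph{Correct decisions.}
Let $q_t(z)=\ind{s_t(z)\ge s_t(X_t)}$. The true and empirical p-values of $X_t$ are
\[
u_t=Pq_t,\qquad G_t=\frac1m\sum_{i=1}^m q_t(Z_i).
\]
Fix a level $\alpha\in(0,1)$, a tolerance $0<\eps<\min\{\alpha,1-\alpha\}$, and $\eta\in(0,1)$. Decision $t$ is \emph{wrong} if $A_t=1$ and $u_t>\alpha+\eps$, or if $A_t=0$ and $u_t<\alpha-\eps$. A calibrator with no wrong decisions flags only points that an oracle would flag at level $\alpha+\eps$, and all points that it would flag at level $\alpha-\eps$. So it controls false positives and keeps the power of whatever score has been learned.

\begin{definition}[Lifetime]
$T^*(m,b)$ is the largest $T$ for which some calibrator, for every $P$ and every learner, makes no wrong decision in $T$ rounds with probability at least $1-\eta$.
\end{definition}

\begin{theorem}[The lifetime law]\label{thm:main}
There are $c,C,m_0>0$, depending only on $(\alpha,\eps,\eta)$, such that for all $m\ge m_0$ and $b\ge0$,
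\[
c\,m\sqrt{B}\ \le\ T^*(m,b)\ \le\ C\,m\sqrt{B},
\qquad B:=\min\{m^2,\ m\log m+b\}.
\]
\end{theorem}

The lower bound is proved in Section~\ref{sec:dither} and the upper bound in Section~\ref{sec:imposs}. We first show that the standard method falls well short of it.

\section{A theory of self-poisoning for conformal calibration}\label{sec:theory}

\subsection{What a decision reveals}

A threshold decision rounds an empirical mean to one of two intervals. We analyse all such roundings together. In a \emph{rounding protocol}, the learner chooses any $q_t:\X\to[0,1]$ from the past transcript and its own randomness. A locally finite set of breakpoints $\Lambda_t\subset\mathbb R$ is then drawn independently of everything so far. It may be deterministic, and we assume that $|\Lambda_t\cap[0,1]|$ is bounded. The breakpoints cut $\mathbb R$ into left-closed, right-open intervals. The learner is shown $\Lambda_t$ and the interval $J_t$ containing $G_t=\frac1m\sum_iq_t(Z_i)$.

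Let $\F_t$ be everything the learner has seen or generated after round $t$. Define
\[
\nu_t=\text{law of }Z_1\text{ given }\F_t,\qquad
L_t=I(Z_1;\F_t)=\E\,\KL(\nu_t\|P),\qquad
\mu_t=\nu_{t-1}q_t .
\]
Thus $\mu_t$ is the learner's posterior mean for $G_t$.

\begin{lemma}[Self-bounding information inequality]\label{lem:info}
In every rounding protocol,
\[
2\,\E\max_{t\le T}\dist(Pq_t,J_t)^2\ \le\ L_T\ \le\
\frac2m\sum_{t=1}^T\E\sum_{a\in\Lambda_t}e^{-m(a-\mu_t)^2}.
\]
\end{lemma}

Only breakpoints within about $m^{-1/2}$ of the posterior mean are charged. This would be unsurprising if $G_t$ were concentrated at that scale under the posterior, but after adaptive rounds it need not be. The proof (Appendix~\ref{app:theory}) avoids concentration. An answer far from the mean moves the posterior of each of the $m$ reserve points. By independence, these movements add up to at most the total information revealed. Distant answers can therefore account for only half of that total.

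\subsection{Validity and collapse}

The conformal calibrator flags when $(1+mG_t)/(m+1)\le\alpha$. Equivalently, it flags when $G_t<k/m$, where $k=\lfloor\alpha(m+1)\rfloor$. Call a score \emph{tie-free} if its law under $P$ has no atoms.

\begin{theorem}[Conformal calibration lasts order $m\log m$]\label{thm:conformal}
Consider the conformal calibrator on a clean stream with tie-free scores.

(a) For $m\ge2/\eps$, every $P$ and every learner,
\[
\Pr(\text{some decision up to time }T\text{ is wrong})\le\frac{4\,e^{4T/m}}{\eps^2\sqrt m}.
\]
In particular, for each $c<1/8$, $\Pr(A_t=1)\to\alpha$ as $m\to\infty$, uniformly over learners and $t\le c\,m\log m$.

(b) For $P=\mathrm{Unif}[0,1]$ there is a polynomial-time learner with the following property. For each $C>4$, with probability tending to one as $m\to\infty$, in every round $t\ge C\,m\log m$ the set of inputs that would be flagged has $P$-mass at least $1-(\log m)^{-1/2}$.
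\end{theorem}

The scores in (b) are predictable and are computed from past points, past flags and independent randomness. So the per-decision validity proposition of \citet{bala2026} fails in the generality stated there. Both parts of the theorem describe the same reinforcement. In (b), an empty region of mass $h$ grows by order $h/m$ per round, like a Yule process. In (a), Lemma~\ref{lem:info} shows that $L_t$ grows no faster, starting from order $m^{-1/2}$.

\begin{remark}[Contamination removes the logarithm]\label{rem:inject}
If the learner may inject outliers, it can visit the empty region at will. For any $n\ge m$ it then reaches FPR at least $1-m/n$ in $2n$ rounds, with probability at least $1-2m/n$ (Appendix~\ref{app:attack}).
\end{remark}

\section{Certified dithered calibration}\label{sec:dither}

\paragraph{Algorithm (public dithering).}
After $X_t$ arrives, use the public coin to draw $a_t\sim\mathrm{Unif}[\alpha-\eps/2,\alpha+\eps/2]$. Flag if $G_t<a_t$.

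\begin{theorem}[Validity without secrets]\label{thm:dither}
For every $P$ and every learner, with arbitrary outliers and ties, public dithering satisfies
\[
\Pr(\text{some decision up to time }T\text{ is wrong})\le\frac{8\,T}{\eps^3m^{3/2}}.
\]
\end{theorem}

The procedure keeps no state and treats the reserve points symmetrically. An auditor holding the reserve can reproduce every decision from the log. The same argument applies to numerical answers.

\begin{corollary}[Publicly shifted rounding]\label{cor:round}
Let $w=T^{1/3}/\sqrt m$. Answer each of $T$ adaptive queries $q_t:\X\to[0,1]$ by the midpoint $\hat G_t$ of the cell containing $G_t$, in a grid of width $w$ whose uniform offset is drawn after the query and published. Then
\[
\E\max_{t\le T}|\hat G_t-Pq_t|\le\frac{2\,T^{1/3}}{\sqrt m}.
\]
\end{corollary}

For comparison, up to logarithms, sample splitting gives $T^{1/2}/\sqrt m$ and secret Gaussian noise gives $T^{1/4}/\sqrt m$.

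\paragraph{Algorithm (dithering with a secret budget).}
Take $n$ reserve points, with empirical mean $G_t$, and $b$ secret bits, where $1\le b\le n^2$. Put $\sigma=\eps\sqrt b/(2n)$.
\begin{enumerate}[leftmargin=1.6em,itemsep=0pt,topsep=2pt]
\item Draw $a_t\sim\mathrm{Unif}[\alpha-\eps/2,\alpha]$ publicly.
\item If $G_t\le a_t$, flag. If $G_t\ge a_t+\sigma$, do not flag.
\item Otherwise flag with probability $\cos^2\bigl(\pi(G_t-a_t)/(2\sigma)\bigr)$. To toss this coin, compare unused secret bits with the binary digits of the probability until they differ. If the bits run out, flag.
\end{enumerate}

\begin{theorem}[Validity with a secret budget]\label{thm:secret}
For every $P$ and every learner,
\[
\Pr(\text{some decision up to time }T\text{ is wrong})\le\frac{42\,T}{\eps^4\,n\sqrt b}.
\]
\end{theorem}

A calibrator with no seed can take bits from the order in which half of its reserve is listed. This fails only if $P$ is concentrated on few atoms, and then the empirical law is accurate for every query.

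\begin{proposition}[The reserve as its own seed]\label{prop:extract}
There is $c>0$, depending only on $(\eps,\eta)$, such that $T^*(m,0)\ge c\,m^{3/2}\sqrt{\log m}$ for all large $m$.
\end{proposition}

The proofs are in Appendix~\ref{app:dither}. The lower bound of Theorem~\ref{thm:main} follows from Proposition~\ref{prop:extract} when $b<m\log m$. Otherwise it follows from Theorem~\ref{thm:secret} with $n=m$ and $\min\{b,m^2\}$ bits.

\section{No calibrator lasts longer: an impossibility theorem}\label{sec:imposs}

\begin{theorem}[Exhaustion of the reserve]\label{thm:imposs}
There are $C=C(\alpha,\eps,\eta)$ and $c=c(\alpha,\eps)>0$ with the following property. Let $m\ge2$, $B=\min\{m^2,m\log m+b\}$ and $T=\lceil Cm\sqrt B\,\rceil$. For every calibrator with $b$ secret bits:

(a) some $P$ and some learner with a clean stream force a wrong decision by time $T$ with probability greater than $\eta$;

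(b) some $P$ and some learner with a clean stream force at least $cT$ wrong decisions by time $T$ in expectation.
\end{theorem}

The calibrator may keep any state, inspect the score functions, and add all past stream points to its reserve. Part (a) completes the proof of Theorem~\ref{thm:main}.

The proof is in Appendix~\ref{app:imposs}. The learner keeps a tally for each point that might be in the reserve, and makes a point useless once its tally is large. Correct decisions force the tallies of the $m$ reserve points to rise at a constant total rate. In the usual fingerprinting attack the other tallies fluctuate by $\sqrt T$, which gives $T\lesssim m\sqrt T$. We subtract from each flag its posterior mean. Every surprise then spends part of the calibrator's secret entropy, so the fluctuations are only of order $\sqrt B$. We show that the subtraction leaves the forced rise essentially intact. This gives $T\lesssim m\sqrt B$.

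\begin{corollary}[Adaptive statistical queries]\label{cor:sq}
Fix $\tau\in(0,1/2)$ and $\eta\in(0,1)$. Consider mechanisms that hold $m$ samples from an arbitrary law on $\X$ and $b$ secret bits, and that draw public coins after each query. For large $m$, the largest number of adaptive queries $q:\X\to[0,1]$ that can all be answered within $\tau$ of $Pq$, with probability at least $1-\eta$, is
$\Theta\bigl(m\sqrt{\min\{m^2,m\log m+b\}}\bigr)$.
\end{corollary}

\section{Limitations and scope}\label{sec:limits}

(i) The constants are not optimized, and the bounds are not numerically useful for reserves of a few thousand points. We report no experiments. (ii) Theorem~\ref{thm:conformal} places the collapse between $\frac18m\log m$ and $4m\log m$. Whether there is a single critical constant is open. (iii) The optimal dependence on $\eps$ is open, as is the question whether public dithering attains the extra factor $\sqrt{\log m}$. (iv) The learner of Theorem~\ref{thm:imposs} is computationally unbounded and uses a very large finite feature space. Against efficient learners, a pseudorandom generator can stretch a short secret seed. The attack on conformal calibration is efficient and one-dimensional. (v) The reserve must follow the current ID law and must be hidden from the learner. We do not treat drift.

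\appendix

\section{Proofs for Section~\ref{sec:theory}}\label{app:theory}

\subsection{Proof of Lemma~\ref{lem:info}}
Let $I_t=I(Z;\F_t)$. It is finite because each answer has boundedly many possible values. The protocol is symmetric in $Z_1,\dots,Z_m$, which has two consequences. First, for $t\le t'$,
\begin{equation}\label{eq:inside}
\nu_{t'}q_t=\E[G_t\mid\F_{t'}]\in\overline{J_t}.
\end{equation}
Second, since the $Z_i$ are independent,
\begin{equation}\label{eq:super}
mL_T=\sum_{i=1}^mI(Z_i;\F_T)\le I_T .
\end{equation}
By \eqref{eq:inside}, $\max_t\dist(Pq_t,J_t)\le\TV(\nu_T,P)$. Pinsker's inequality gives the first claim.

Let $\F_t^-$ be the learner's information just before $J_t$ is shown. It includes $q_t$ and $\Lambda_t$, and it is conditionally independent of $Z$ given $\F_{t-1}$. Put $d_t=\dist(\mu_t,J_t)$. By the chain rule, Pinsker's inequality and \eqref{eq:inside},
\begin{equation}\label{eq:dL}
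L_t-L_{t-1}=\E\,\KL(\nu_t\|\nu_{t-1})\ge2\,\E(\nu_tq_t-\mu_t)^2\ge2\,\E d_t^2 .
\end{equation}
Since $J_t$ is determined by $Z$ and $\F_t^-$, we have $I_t-I_{t-1}=H(J_t\mid\F_t^-)$. Bound this entropy by the cross-entropy against the distribution proportional to $e^{-m\,\dist(\mu_t,J)^2}$ on the intervals $J$ that meet $[0,1]$:
\[
I_t-I_{t-1}\le m\,\E d_t^2+\E\log\sum_Je^{-m\,\dist(\mu_t,J)^2}.
\]
The interval containing $\mu_t$ contributes $1$ to the sum. For any other interval the distance is attained at its endpoint nearest to $\mu_t$, and distinct intervals give distinct breakpoints. Using $\log(1+x)\le x$ and \eqref{eq:dL},
\[
I_t-I_{t-1}\le\frac m2(L_t-L_{t-1})+\E\sum_{a\in\Lambda_t}e^{-m(a-\mu_t)^2}.
\]
Sum over $t$, apply \eqref{eq:super}, and subtract $mL_T/2$ from both sides. \qed

\subsection{Proof of Theorem~\ref{thm:conformal}(a)}
Conformal calibration is a rounding protocol with the single breakpoint $a=k/m$. Condition on $\F_{t-1}$ and $s_t$, write $\nu=\nu_{t-1}$, and set
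\[
f(x)=\exp\Bigl(-m\bigl(a-\nu\{z:s_t(z)\ge s_t(x)\}\bigr)^2\Bigr).
\]
Since $X_t\sim P$ is fresh, the $t$-th summand in Lemma~\ref{lem:info} is $\E\,Pf$.

As $L_{t-1}<\infty$, almost surely $\nu\ll P$, so $s_t$ is tie-free under $\nu$ too. Hence $\nu\{s_t\ge s_t(x)\}$ is uniform on $[0,1]$ when $x\sim\nu$, and $\nu f\le\kappa:=\sqrt{\pi/m}$. The Donsker--Varadhan inequality and the bound $1-e^{-y}\ge y/2$ on $[0,1]$ give
\[
\KL(\nu\|P)\ge-\nu f-\log Pe^{-f}\ge-\kappa+P(1-e^{-f})\ge-\kappa+\tfrac12Pf .
\]
Lemma~\ref{lem:info} therefore yields $L_T\le\frac4m\sum_{t=0}^{T-1}(L_t+\kappa)$ for every $T$. By induction,
\[
L_T+\kappa\le\kappa(1+4/m)^T\le\kappa e^{4T/m}.
\]
Since $|a-\alpha|\le1/m\le\eps/2$, a wrong decision implies $\dist(u_t,J_t)\ge\eps/2$. By Lemma~\ref{lem:info} and Markov's inequality, the probability of any wrong decision is at most $2L_T/\eps^2$. This gives the stated bound. Finally $u_t$ is uniform, so $|\Pr(A_t=1)-\alpha|\le\eps+\Pr(\text{decision }t\text{ is wrong})$, and $\eps$ is arbitrary. \qed

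\subsection{Proof of Theorem~\ref{thm:conformal}(b) and Remark~\ref{rem:inject}}\label{app:attack}
A point is flagged exactly when at most $k-1$ reserve points score at least as high. Let $n=\lceil m\sqrt{\log m}\,\rceil$ and $m'=m-k+1$. We ignore boundary events of probability zero.

\paragraph{Phase 1: finding an empty interval.}
Use $s(x)=-x$ for $n$ rounds. The flagged points are those below the order statistic $Z_{(k)}$. Let $x_1<x_2$ be the two largest of them.

By exchangeability, the numbers of stream points in the $m+1$ gaps of the reserve form a uniformly random weak composition of $n$. A given gap holds no point with probability $m/(m+n)$, and holds exactly one with no larger probability. So with probability at least $1-2m/n$, both $x_1$ and $x_2$ lie in $(Z_{(k-1)},Z_{(k)})$. On that event $E=[0,x_1]$ contains exactly $k-1$ reserve points, $H=(x_1,x_2]$ contains none, and $(x_2,1]$ contains $m'$.

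Given $Z$, the downward cyclic distances from $Z_{(k)}$ to the stream points are independent and uniform, and $x_2-x_1$ is the spacing between the two smallest. Put $y=m^{-1}(\log m)^{-3/4}$. This spacing is below $y$ with probability at most $ny=o(1)$. Also $\ell:=1-x_2\to1-\alpha$ in probability. From now on condition on $Z$ and on an outcome of Phase 1 for which the event above holds, $|H|\ge y$, and $\ell=1-\alpha+o(1)$.

\paragraph{The bank update.}
The set $H$ is the learner's memory bank. For a candidate interval $D\subset(x_2,1]$, use the tie-free score
\[
s(x)=3\cdot\ind{x\in E}+2\cdot\ind{x\in D\setminus H}+\ind{x\in H}-x .
\]
If $X_t\in H$ and $X_t$ is flagged, replace $H$ by $H\cup D$. As long as $H$ contains no reserve point, a point of $H$ is outranked by exactly $k-1+\#\{i:Z_i\in D\}$ reserve points. It is therefore flagged if and only if $D$ contains none. So $H$ remains free of reserve points.

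\paragraph{Phase 2: exponential growth.}
Split $(x_2,1]$ into $2m'$ equal cells. At least $m'$ of them are empty. In each round take $D$ to be a uniformly random cell, and stop when $\lceil m'/2\rceil$ cells have been absorbed. The first absorption has probability at least $y/2$ per round. After $j\ge1$ absorptions, the next has probability at least
\[
\frac{j\ell}{2m'}\cdot\frac{m'-j}{2m'}
\]
per round. The duration is thus dominated by a sum of independent geometric variables with total mean
\[
\frac2y+\frac{4m'}{\ell}\sum_{1\le j<m'/2}\Bigl(\frac1j+\frac1{m'-j}\Bigr)=(4+o(1))\,m\log m
\]
and total variance $O(y^{-2}+m^2)=o(m^2\log^2m)$. By Chebyshev's inequality the phase ends within $(4+o(1))m\log m$ rounds with probability $1-o(1)$. At its end $|H|\ge\ell/4$.

\paragraph{Phase 3: saturation.}
Split $(x_2,1]$ into $n$ equal cells and take them as candidates in turn, keeping each until a stream point lands in $H$. The expected duration is at most $4n/\ell$, so by Markov's inequality it is $o(m\log m)$ with probability $1-o(1)$. Afterwards $E\cup H$ covers all but at most $m$ of these cells, so its mass is at least $1-m/n$. From then on use $D=\emptyset$. Every point of $E\cup H$ is flagged, which proves (b).

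For Remark~\ref{rem:inject}, run Phase 1 with the given $n$, skip Phase 2, and inject a point of $H$ in each round of Phase 3. \qed

\section{Proofs for Section~\ref{sec:dither}}\label{app:dither}

The proofs in this appendix use only that $q_t$ takes values in $[0,1]$.

\subsection{Proof of Theorem~\ref{thm:dither} and Corollary~\ref{cor:round}}
Suppose the expected number of breakpoints in any Borel set is at most its length divided by $w$. Since $\Lambda_t$ is independent of $\mu_t$,
\[
\E\sum_{a\in\Lambda_t}e^{-m(a-\mu_t)^2}\le\frac1w\int_{\mathbb R}e^{-mx^2}dx=\frac{\sqrt\pi}{w\sqrt m}.
\]
Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:round}
\E\max_{t\le T}\dist(Pq_t,J_t)^2\le\frac{\sqrt\pi\,T}{w\,m^{3/2}}.
\end{equation}
For public dithering $w=\eps$, and a wrong decision implies $\dist(u_t,J_t)\ge\eps/2$. Markov's inequality and $4\sqrt\pi<8$ prove the theorem. For the corollary, $|\hat G_t-Pq_t|\le w/2+\dist(Pq_t,J_t)$. By \eqref{eq:round} and Jensen's inequality, the expected maximum is at most $(\frac12+\pi^{1/4})T^{1/3}/\sqrt m$. \qed

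\subsection{Proof of Theorem~\ref{thm:secret}}
Since $\sigma\le\eps/2$, whatever the secret bits are,
\begin{equation}\label{eq:sample}
A_t=1\ \Rightarrow\ G_t\le\alpha+\eps/2,\qquad
A_t=0\ \Rightarrow\ G_t\ge\alpha-\eps/2 .
\end{equation}
First suppose the seed is infinite. The flag then has conditional probability $\cos^2\vartheta(G_t-a_t)$, where $\vartheta(x)=\frac\pi2\min\{1,\max\{0,x/\sigma\}\}$. Let $\rho$ denote Hellinger affinity. Two Bernoulli laws with angles $\vartheta,\vartheta'$ have affinity $\cos(\vartheta-\vartheta')\ge1-(\vartheta-\vartheta')^2/2$.

Fix two reserves that differ in one point. For a common past and a common query, their empirical means satisfy $|G-G'|\le1/n$. The two laws of $(a_t,A_t)$ therefore obey
\[
1-\rho\le\frac1\eps\int_{\mathbb R}\bigl(\vartheta(G-a)-\vartheta(G'-a)\bigr)^2da
\le\frac{1}{\eps n^2}\int_{\mathbb R}\Bigl(\frac{d\vartheta}{dx}\Bigr)^2dx
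=\frac{\pi^2}{4\sigma\eps n^2}=:\delta .
\]
Integrating out one round at a time, the two transcript laws have affinity at least $1-T\delta$.

Running the protocol with $Z_1$ replaced by an independent copy makes the transcript independent of $Z_1$. By joint concavity of $\rho$, the joint law of $Z_1$ and the transcript thus has affinity at least $1-T\delta$ with the product of its marginals. That affinity equals $\E\rho(\nu_T,P)$, where $\nu_T$ is again the posterior of $Z_1$. As $\TV^2\le2(1-\rho)$, we get $\E\,\TV(\nu_T,P)^2\le2T\delta$.

By symmetry $\nu_Tq_t=\E[G_t\mid\F_T]$, and this quantity obeys the bounds \eqref{eq:sample}. So any wrong decision implies $\TV(\nu_T,P)\ge\eps/2$, which has probability at most
\[
\frac{8T\delta}{\eps^2}=\frac{4\pi^2T}{\eps^4n\sqrt b}\le\frac{40\,T}{\eps^4n\sqrt b}.
\]
Step 3 is reached with probability at most $2\sigma/\eps$ per round and uses two bits on average. So more than $b$ bits are needed with probability at most $4\sigma T/(\eps b)=2T/(n\sqrt b)$. Off that event the finite and infinite seeds give the same decisions. \qed

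\subsection{Proof of Proposition~\ref{prop:extract}}
Let $n=\lfloor m/2\rfloor$, $\lambda=\eps\eta/8$ and $b_0=\lfloor\frac{\lambda}{40}n\log_2n\rfloor$. Fix a Borel linear order on $\X$. Let $M$ be the number of distinct rearrangements of $(Z_{n+1},\dots,Z_{2n})$, and let $U\in\{0,\dots,M-1\}$ be the lexicographic rank of the observed one. Given the multiset of these points, $U$ is uniform. Run the algorithm of Theorem~\ref{thm:secret} on $Z_1,\dots,Z_n$, with the $b_0$ binary digits of $U\bmod2^{b_0}$ as seed.

Call $x$ \emph{heavy} if $P\{x\}\ge n^{-1/2}$, and \emph{light} otherwise. There are at most $\sqrt n$ heavy points. The $o(1)$ terms below are uniform in $P$.

\paragraph{Case 1: the light points have mass at most $\lambda$.}
Let $\hat P$ be the empirical law of $Z_1,\dots,Z_n$. By Cauchy--Schwarz,
\[
\E\,\TV(\hat P,P)\le\lambda+\tfrac12\sum_{x\text{ heavy}}\sqrt{P\{x\}/n}\le\lambda+\tfrac12n^{-1/4}.
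\]
By \eqref{eq:sample}, no decision is ever wrong when $\TV(\hat P,P)\le\eps/2$. This fails with probability at most $\eta/4+o(1)$.

\paragraph{Case 2: the light points have mass greater than $\lambda$.}
With probability $1-o(1)$, the number $n'$ of light points among $Z_{n+1},\dots,Z_{2n}$ is at least $\lambda n/2$. The expected number of equal light pairs is at most $n^{3/2}$. So with probability $1-o(1)$ no light value occurs more than $n^{7/8}$ times. Permuting only the light points then shows, for large $n$,
\[
M\ge\frac{n'!}{(n^{7/8})^{n'}}\ge\Bigl(\frac{\lambda n^{1/8}}{2e}\Bigr)^{\lambda n/2}\ge2^{2b_0}.
\]
Given the multiset, $U\bmod2^{b_0}$ is within $2^{b_0}/M$ of uniform in total variation. The seed is therefore within $o(1)$ of uniform, and it is independent of $Z_1,\dots,Z_n$. By Theorem~\ref{thm:secret}, the failure probability is at most $\eta/2+o(1)$ whenever $T\le\eta\eps^4n\sqrt{b_0}/84$. \qed

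\section{Proofs for Section~\ref{sec:imposs}}\label{app:imposs}

\subsection{Proof of Theorem~\ref{thm:imposs}}

Fix the calibrator and a horizon $T$. Let $\gamma\in(0,1)$, to be chosen later, and set
\[
N=\Bigl\lceil\frac3\gamma\Bigl(T+\frac{m^2}\gamma\Bigr)\Bigr\rceil,\qquad
V=\min\{T,\ m\log N+b\},\qquad
\theta=\sqrt{3V/\gamma}.
\]
Let $p_0=(\alpha-\eps)/2$ and $p_1=(1+\alpha+\eps)/2$. Let $\psi(p)=\kappa/(p^2(1-p))$, with $\kappa$ chosen to make $\psi$ a probability density on $[p_0,p_1]$. Constants $C_1,C_2,C_3$ depend only on $\alpha$ and $\eps$. An integer $R$ is taken large at the end, and $o(1)$ refers to $R\to\infty$ with all other parameters fixed.

\paragraph{The ID law.}
Embed $[N]\times\{0,1\}^R$ in $\X$, and let all scores vanish off this set. Draw a uniform matrix $K\in\{0,1\}^{N\times R}$ with rows $K_i$. Let $P$ be uniform on the $N$ points $(i,K_i)$. The learner knows $K$. We bound averages over $K$, so the conclusions hold for some fixed $K$.

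Let $\Sigma$ consist of the seed and the ordered list of the $m$ reserve indices. Let $S\subset[N]$ be the set of these indices. Then $\Sigma$ is independent of $K$, and $H(\Sigma)\le m\log N+b$.

\paragraph{The learner.}
Each index starts \emph{live}, with tally $\Psi_i=0$. Let $D_t$ be the set of dead indices at the start of round $t$. For part (a), let $\chi_t$ indicate that no earlier decision was wrong. For part (b), let $\chi_t=1$. In both cases the learner knows $\chi_t$. Round $t$ runs as follows.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt,topsep=2pt]
\item Make the round \emph{low}, \emph{high} or a \emph{probe}, each with probability $1/3$. Accordingly set $p=p_0$, set $p=p_1$, or draw $p\sim\psi$. Draw independent $c_i\sim\mathrm{Bernoulli}(p)$ for $i\in[N]$, and put $v_i=c_i\ind{i\notin D_t}$.
\item Draw a uniform column index $r_t\in[R]$. Put $y_t(i)=K_{i,r_t}\oplus v_i$, and submit the score $s_t(i,x)=x_{r_t}\oplus y_t(i)$. Thus $s_t(i,K_i)=v_i$.
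\item A fresh point $X_t=(i_t,K_{i_t})$ arrives and $W_t$ is drawn. Let $\mathcal V_t$ be all that the learner now knows, including $K$, and let $\hat A_t=\E[A_t\mid\mathcal V_t]$.
\item After seeing $A_t$, add $\xi_t(A_t-\hat A_t)(p-c_i)$ to $\Psi_i$ for each live $i\ne i_t$. Here $\xi_t=\chi_t\,v_{i_t}\,\ind{\text{probe}}$.
\item Kill $i_t$, every $i$ with $\Psi_i\ge\theta$, and every $i$ whose posterior probability of lying in $S$ is at least $\gamma/m$.
\end{enumerate}
The stream is clean. All tallies stay at most $\theta+1$. At the start of any round, each live index has posterior probability less than $\gamma/m$ of lying in $S$; in round one this holds because $m/N<\gamma/m$.

\paragraph{Step 1: few indices die.}
The flag $A_t$ is a function of $(\mathcal V_t,\Sigma)$, and $\mathcal V_{t+1}$ contains $(\mathcal V_t,A_t)$. Binary entropy is at least $x(1-x)$. So the chain rule gives
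\[
\sum_{t\le T}\E(A_t-\hat A_t)^2\le\sum_{t\le T}H(A_t\mid\mathcal V_t)
=\sum_{t\le T}I(\Sigma;A_t\mid\mathcal V_t)\le H(\Sigma).
\]
The left side is also at most $T$, hence at most $V$. Each increment of $\Psi_i$ is $A_t-\hat A_t$ times a $\mathcal V_t$-measurable factor of modulus at most one. So $\Psi_i$ is a martingale, and by Kolmogorov's inequality it reaches $\theta$ with probability at most $V/\theta^2=\gamma/3$.

The posterior probability of $i\in S$ is a nonnegative martingale that starts at or below $m/N$. It reaches $\gamma/m$ with probability at most $m^2/(\gamma N)\le\gamma/3$. The index $i$ appears in the stream with probability at most $T/N\le\gamma/3$. Therefore
\begin{equation}\label{eq:dead}
\Pr(i\in D_t)\le\gamma\qquad\text{for all }i\in[N],\ t\le T.
\end{equation}

\paragraph{Step 2: a second sample from the posterior.}
Fix $t$. Given the learner's knowledge at the start of round $t$, let $\Sigma'$ be a conditionally independent copy of $\Sigma$, with index set $S'$. The draws made in round $t$ are independent of both. So $\Sigma$ and $\Sigma'$ are still i.i.d.\ given $\mathcal V_t$. Write
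\[
S_t=S\setminus(D_t\cup\{i_t\}),\qquad S'_t=S'\setminus(D_t\cup\{i_t\}).
\]
Let $A'_t$ be the flag obtained from the same public history with $\Sigma'$ in place of $\Sigma$. Then $\hat A_t=\E[A'_t\mid\mathcal V_t,\Sigma]$. Let $\Delta_t$ be the expected increase of $\sum_{i\in S}\Psi_i$ in round $t$. Replacing $\hat A_t$ by $A'_t$, and exchanging $\Sigma$ and $\Sigma'$ in that term, gives
\begin{equation}\label{eq:ghost}
\Delta_t=\E\Bigl[\xi_tA_t\sum_{i\in S_t}(p-c_i)\Bigr]
-\E\Bigl[\xi_tA_t\sum_{i\in S'_t}(p-c_i)\Bigr].
\end{equation}

\paragraph{Step 3: the calibrator cannot read unseen rows.}
The learner's past actions depend on all of $K$, so the current column is not exactly secret. We show that it is nearly so. Let $O=S\cup\{i_1,\dots,i_t\}$, and define
\[
\Gamma=\bigl(\Sigma,\ (i_j,W_j)_{j\le t},\ (K_i)_{i\in O}\bigr),\qquad
\Xi=\bigl((r_j,y_j)_{j<t},\ D_t,\ S',\ \chi_t\bigr).
\]
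Given $\Gamma$, the columns $K_{O^c,r}$, $r\in[R]$, are independent and uniform. The variable $\Xi$ takes at most $(R2^N)^T2^{2N+1}$ values. Hence
\[
\frac1R\sum_{r=1}^RI(K_{O^c,r};\Xi\mid\Gamma)\le\frac{H(\Xi)}R=o(1).
\]
The index $r_t$ is independent of $(K,\Gamma,\Xi)$. By Pinsker's inequality, the law of $K_{O^c,r_t}$ given $(\Gamma,\Xi,r_t)$ is on average within $o(1)$ of uniform in total variation. The round type, $p$ and $c$ are jointly independent of $(K,\Gamma,\Xi,r_t)$.

The flag $A_t$ is a function of $(\Gamma,\Xi,r_t,y_t)$. At a cost of $o(1)$ in total variation, we may therefore replace the entries of $y_t$ outside $O$ by fresh uniform bits. Call the result the \emph{ideal law}. Earlier stream indices are dead, so $O\setminus D_t\subset S_t\cup\{i_t\}$. Under the ideal law, then,
\begin{equation}\label{eq:ideal}
A_t\ \text{ is a function of $\omega$ and }(c_i)_{i\in S_t\cup\{i_t\}},
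\end{equation}
where $\omega=(\Gamma,\Xi,r_t,\text{fresh bits})$ is independent of the round type, $p$ and $c$. The variable $\omega$ determines $S_t$, $S'_t$, $D_t$, $i_t$ and $\chi_t$. The integrands in \eqref{eq:ghost} are bounded by $m$, so they can be evaluated under the ideal law with error $o(1)$.

\paragraph{Step 4: the rise of the reserve tallies.}
Under the ideal law define the polynomial
\[
g_t(p)=\E\bigl[\chi_t\,\ind{i_t\notin D_t}\,A_t\ \big|\ p,\ c_{i_t}=1\bigr].
\]
Differentiating the product Bernoulli law of $(c_i)_{i\in S_t}$, for each fixed $\omega$, gives the fingerprinting identity
\[
\E\Bigl[\chi_t\,\ind{i_t\notin D_t}\,A_t\sum_{i\in S_t}(p-c_i)\ \Big|\ p,\ c_{i_t}=1\Bigr]=-p(1-p)\,g_t'(p).
\]
The event $c_{i_t}=1$ has conditional probability $p$. So the first term of \eqref{eq:ghost} is, up to $o(1)$,
\[
-\frac13\int_{p_0}^{p_1}\psi(p)\,p^2(1-p)\,g_t'(p)\,dp=\frac\kappa3\bigl(g_t(p_0)-g_t(p_1)\bigr).
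\]
In the second term, each $i\in S'_t\setminus S$ contributes zero under the ideal law, by \eqref{eq:ideal}. Let $w_i$ be the posterior probability of $i\in S$ at the start of the round. The remaining indices contribute at most
\[
\E\bigl|(S\cap S')\setminus D_t\bigr|=\E\sum_{i\notin D_t}w_i^2\le\frac\gamma m\,\E\sum_iw_i\le\gamma .
\]
Since $\sum_t\Delta_t\le m(\theta+1)$, we obtain
\begin{equation}\label{eq:adv}
\sum_{t\le T}\bigl(g_t(p_0)-g_t(p_1)\bigr)\le\frac3\kappa\bigl(m(\theta+1)+\gamma T\bigr)+o(1).
\end{equation}

\paragraph{Step 5: correct decisions force that rise.}
If $v_{i_t}=1$, then $u_t=N^{-1}\sum_iv_i$. This lies between $N^{-1}\sum_ic_i-|D_t|/N$ and $N^{-1}\sum_ic_i$. Apply Chebyshev's inequality to $\sum_ic_i$, using $N\ge1/\gamma$, and Markov's inequality to $|D_t|$, using \eqref{eq:dead}. Outside an event of probability $C_1\gamma$, the average $N^{-1}\sum_iv_i$ is below $\alpha-\eps$ in a low round and above $\alpha+\eps$ in a high round. Then, if $v_{i_t}=1$, it is wrong not to flag in a low round and wrong to flag in a high round.

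Let $\mathrm{err}_t=\Pr(\chi_t=1\text{ and decision }t\text{ is wrong})$. Since $\Pr(i_t\in D_t)\le\gamma$,
\[
\mathrm{err}_t\ge\frac{p_0}3\bigl(\E\chi_t-\gamma-g_t(p_0)\bigr)+\frac{p_1}3\,g_t(p_1)-C_1\gamma-o(1).
\]
As $p_1\ge p_0$ and $g_t\ge0$, it follows that
\[
\E\chi_t\le g_t(p_0)-g_t(p_1)+C_2(\mathrm{err}_t+\gamma)+o(1).
\]
Sum over $t$, use \eqref{eq:adv}, and take $R$ large. For some $C_3\ge1$,
\begin{equation}\label{eq:final}
\sum_{t\le T}\E\chi_t\le C_3\Bigl(\sum_{t\le T}\mathrm{err}_t+\gamma T+m(\theta+1)\Bigr).
\end{equation}

\paragraph{Conclusion.}
Set $\gamma=(1-\eta)/(4C_3)$ and $T=\lceil Cm\sqrt B\,\rceil$ with $C\ge1$. Then $T\le2Cm^2$ and $\log N=O_\gamma(C\log m)$, so $V=O_\gamma(CB)$. Hence $m(\theta+1)+1=O_\gamma(C^{-1/2})\,T$. Choose $C$ so large that $C_3\bigl(m(\theta+1)+1\bigr)\le(1-\eta)T/4$.

In part (a), $\mathrm{err}_t$ is the probability that the first wrong decision occurs in round $t$, so $\sum_t\mathrm{err}_t\le1$. Each $\E\chi_t$ is at least the probability of no wrong decision in $T$ rounds. By \eqref{eq:final}, that probability is at most $(1-\eta)/2$. In part (b), the left side of \eqref{eq:final} equals $T$, so $\sum_t\mathrm{err}_t\ge T/(2C_3)$. \qed

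\subsection{Proof of Corollary~\ref{cor:sq}}
A query mechanism gives a calibrator with $\alpha=1/2$ and $\eps=\tau$: ask $q_t$ and flag if the answer is at most $1/2$. An analyst who knows $P$ can simulate the learner and the stream. So Theorem~\ref{thm:imposs}(a) gives the upper bound.

For the lower bound, use the calibrators of Appendix~\ref{app:dither}, which accept any $[0,1]$-valued query, with $\alpha=1/2$ and $\eps=\tau/3$. Given $q$ and $x\in[0,1]$, submit $(1+q-x)/2$. If the decision is not wrong, a flag implies $Pq\le x+2\eps$, and no flag implies $Pq\ge x-2\eps$. Bisection in $x$ locates $Pq$ within $3\eps=\tau$ after $\lceil\log_2(1/\eps)\rceil$ decisions. This changes the lifetime by a constant factor. \qed

\end{document}
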